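\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\def\C{\mathbb C}
\def\R{\mathbb R}
\def\D{\mathbb D}
\def\E{\mathbb E}
\def\cP{\mathcal P}
\def\cL{\mathcal L}
\def\ii{{\rm i}}
\def\re{{\rm Re}\,}
\def\im{{\rm Im}\,}
\def\vol{{\rm vol}}
\def\eps{\varepsilon}
\def\ddb{\ii\partial\bar\partial}
\numberwithin{equation}{section}
\newtheorem{Tm}{Theorem}[section]
\newtheorem{La}[Tm]{Lemma}
\newtheorem{Pn}[Tm]{Proposition}
\newtheorem{Cy}[Tm]{Corollary}
\title[Minimal degree of ``wrong'' side interpolation]
{The minimal degree of ``wrong'' side positive real interpolation
at random nodes, in one and several variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
In one variable, positive real rational functions of degree at most $m$
can take arbitrary values at $m$ nodes in the open left half plane. We
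find the exact asymptotics of the minimal degree in any number $d$ of
variables, when the nodes are independent random points together with
their conjugates. Their density $\rho$ is assumed bounded, conjugation
invariant, and compactly supported off the closed right poly-half-plane.
Almost surely, the degree in each variable needed to reach all image
points is asymptotic to $(m/T)^{1/d}$. When nodes and image points are
sampled jointly from a density, the minimal degree is asymptotic to
$(m/2T)^{1/d}$. The constant $T=T(\rho)\in(0,1]$ is the value of an
extremal problem for the complex Monge--Amp\`ere operator. In one variable
$T=1$, so positivity asymptotically costs nothing, and such random data
need only degree $m/2+o(m)$. In two or more variables, positivity can
raise the degree by an arbitrarily large factor.
\end{abstract}
\maketitle

\section{Introduction}

{\bf Problem Formulation}
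\vskip 0.2cm

Let $\C_r$ and $\C_l$ be the open right and left half planes. A rational
function $f$ of $s=(s_1,\ldots,s_d)$ with real coefficients is {\em
positive real} if it is analytic in $\C_r^d$ and $\re f\geq0$ there. For
$d=1$ these are the impedances of passive networks. For $d\geq2$ they were
introduced in \cite{OK}. The {\em degree} of a polynomial will be the
largest of its degrees in the separate variables. The degree of $f$ is the
larger of the degrees of its numerator and denominator, in lowest terms.

Given nodes $x_1,\ldots,x_\ell\in\C^d$ and image points
$y_1,\ldots,y_\ell\in\C$, consider the $m=2\ell$ conditions
\begin{equation}\label{eq:interp}
f(x_j)=y_j,\qquad f(\bar x_j)=\bar y_j,\qquad\quad j=1,\ldots,\ell .
\end{equation}
It is understood that the denominator of $f$ does not vanish at the nodes.
We ask for the least degree of a positive real solution. What is known
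depends on the location of the nodes and on $d$.
\vskip 0.2cm

\noindent
For $d=1$ and nodes in $\C_r$, solvability is decided by the Pick matrix.
The question of minimal degree goes back to Youla and Saito \cite{YS}, and
the solutions of degree less than $m$ are parametrized in \cite{Ge,BGL}.
See \cite{AA} for stable interpolants, \cite{AM} for two variables, and
\cite{HMVW} for matrix nodes and noncommuting variables.
\vskip 0.2cm

\noindent
For $d=1$ and nodes in $\C_l$, the ``wrong'' side, Alpay and Lewkowicz
\cite{AL} showed that there is always a solution of degree at most $m$.
They add to an arbitrary interpolant a large multiple of a strictly
positive real function which has the same denominator and vanishes at the
nodes. They reach the minimal degree in examples, by adjusting the
parameters case by case.
\vskip 0.2cm

\noindent
For $d\geq2$, the image points $y_j=-1$ already call for a {\em stable}
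polynomial, i.e.\ one without zeros in $\C_r^d$, which vanishes at the
nodes. In polydisk coordinates, such polynomials are the subject of the
polydisk Nullstellensatz \cite{BMRS}. They are computed in \cite{BCMQ} in
order to stabilize multidimensional systems. A product of linear factors
gives degree $m$, while a count of coefficients suggests $m^{1/d}$. That
count cannot be justified by general position: a nonempty open set of node
configurations requires degree at least $m/d$, see Example D below.
\vskip 0.2cm

{\em We show that for independent random nodes the order $m^{1/d}$ is
nevertheless the right one, and we determine the constant, both for the
worst image points and for random ones.}
\vskip 0.2cm

The assumptions are as follows.
\begin{itemize}
\item[(H1)] The nodes $x_1,x_2,\ldots$ are independent, with a common
bounded density $\rho$ on $\C^d$. It satisfies $\rho(\bar s)=\rho(s)$ and
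vanishes outside a compact set disjoint from $\overline{\C}{}_r^d$.
\item[(H2)] The pairs $(x_j,y_j)$ are independent, with a common
absolutely continuous law on $\C^{d+1}$, and the $x_j$ satisfy (H1).
\end{itemize}
For instance, (H2) covers samples of any measurable function with
independent additive complex Gaussian noise.

To define the constant, put
\[
h(s)=\tfrac12\sum_{i=1}^d\log(1+|s_i|^2),
\]
and let $\cL$ be the class of plurisubharmonic functions
$\varphi\not\equiv-\infty$ on $\C^d$ with $\varphi-h$ bounded above. The
complex Hessian $(\partial^2\varphi/\partial s_i\partial\bar s_j)$ of a
plurisubharmonic function is a positive semi-definite matrix of measures.
Let $H\varphi$ be the density of its absolutely continuous part, and let
\[
M(\varphi)=(2/\pi)^d\det H\varphi
\]
be the Monge--Amp\`ere density, normalized so that $\int M(h)=1$. Define
\begin{equation}\label{eq:T}
T=T(\rho)=\sup\left\{t\geq0:\
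\begin{matrix}\text{some }\varphi\in\cL\text{ is pluriharmonic in }\C_r^d\\
\text{and satisfies }M(\varphi)\geq t\rho\text{ a.e.}\end{matrix}\right\}.
\end{equation}

\begin{Tm}\label{Tm:Main}
Let $d\geq1$ and assume {\rm (H1)}. Then $0<T\leq1$, and the following
hold almost surely as $m=2\ell\to\infty$.
\begin{itemize}
\item[(i)] Let $D_m^{\rm all}$ be the least $n$ such that, for every choice
of $y_1,\ldots,y_\ell$, Eq.~\eqref{eq:interp} has a positive real solution
of degree at most $n$. Let $S_m$ be the least degree of a real stable
polynomial vanishing at the nodes. Then
\[
D_m^{\rm all}\sim S_m\sim\left(\frac mT\right)^{1/d}.
\]
\item[(ii)] Under {\rm (H2)}, the least degree $D_m^{\rm rand}$ of a
positive real solution of Eq.~\eqref{eq:interp} satisfies
\[
D_m^{\rm rand}\sim\left(\frac m{2T}\right)^{1/d}.
\]
\end{itemize}
\end{Tm}

Without the positivity requirement, the two degrees are asymptotic to
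$m^{1/d}$ and $(m/2)^{1/d}$, see Concluding remark 1. So in both problems
positivity multiplies the degree by $T^{-1/d}$. For every $d\geq2$ this
factor can exceed one even when all nodes lie in $\C_l^d$, and under (H1)
it can be arbitrarily large (Examples B and C). For $d=1$ it equals one
(Example A), which gives the following in the setting of \cite{AL}.

\begin{Cy}\label{Cy:One}
For $d=1$ and data satisfying {\rm (H2)}, the minimal degree of a positive
real interpolant is almost surely $m/2+o(m)$.
\end{Cy}

The Monge--Amp\`ere operator is known to govern unconstrained polynomial
interpolation. It describes Fekete points \cite{BBW,LO}, density conditions
of Landau type \cite{La,Li,LO}, and the random ensembles of nodes surveyed
by Berman \cite{Be}. From these works we take the principle that
polynomials of size $e^{n\varphi}$ have $n^dM(\varphi)$ degrees of freedom
per unit volume. In our problem $\varphi$ is not given: the interpolant
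chooses it after seeing the data, and positivity forces it to be
pluriharmonic in $\C_r^d$. This is the origin of Eq.~\eqref{eq:T}.
\vskip 0.2cm

\noindent
Section 2 proves Theorem \ref{Tm:Main} in five steps.
\vskip 0.1cm

\noindent
Step 1 reduces the problem to homogeneous linear conditions, by a variant
of the idea of \cite{AL}.
\vskip 0.1cm

\noindent
Step 2 turns a competitor in Eq.~\eqref{eq:T} into a smooth weight, and a
polynomial which, relative to this weight, is large in the domain of
positivity and small at the nodes.
\vskip 0.1cm

\noindent
Step 3 corrects this polynomial so as to meet all but $o(m)$ conditions.
\vskip 0.1cm

\noindent
Step 4 meets the remaining conditions with a stable factor of degree
$o(m^{1/d})$.
\vskip 0.1cm

\noindent
Step 5 shows that no construction does asymptotically better.
\vskip 0.1cm

\noindent
Section 3 evaluates $T$ in examples and ends with some remarks.

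\section{A Recipe and its Optimality}

\subsection{Step 1: Reduction to linear conditions}

The substitution $z_i=(s_i-1)/(s_i+1)$ maps $\C_r^d$ onto the unit polydisk
$\D^d$. It preserves real coefficients and the degree of rational
functions. Polynomials of degree at most $n$ correspond under
$p\mapsto p(s(z))\prod_i(1-z_i)^n$. The map
$\varphi\mapsto\varphi(s(z))+\sum_i\log|1-z_i|$ is a bijection of $\cL$
which takes $h$ to $h+{\rm const}$, and under it $M(\varphi)$ transforms as
a density. Hence throughout this section we replace $\C_r^d$ by $\D^d$,
without changing $T$. In the new coordinates $\rho(\bar z)=\rho(z)$, and for
some $R>1$,
\begin{equation}\label{eq:rho}
\rho\leq CM(h),\qquad\rho=0\ \text{ outside }\ K:=\{z:\ \max_i|z_i|\geq R\}.
\end{equation}
We write $\rho(E)=\int_E\rho$. The letter $C$ denotes constants independent
of $\ell$.

Let $\cP_n$ be the space of complex polynomials of degree at most $n$, and
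$N=(n+1)^d$ its dimension. The {\em real part} of a polynomial, or of a
tuple of polynomials, is $\frac12(P(z)+\overline{P(\bar z)})$. We treat the
two parts of Theorem \ref{Tm:Main} together, using an index $k\in\{1,2\}$.
\begin{itemize}
\item[$k=1$:] A data point is a node, $w=x$. For $P\in\cP_n$ put
$\lambda_w(P)=P(x)$. Call $P$ {\em admissible} if it is real and has no
zeros in $\overline\D{}^d$.
\item[$k=2$:] Here (H2) is assumed, and a data point is a pair $w=(x,y)$.
For $P=(a,b)\in\cP_n^2$ put
\[
\lambda_w(P)=\frac{b(x)-ya(x)}{\sqrt{1+|y|^2}}.
\]
Call $P$ {\em admissible} if it is real and $|b-a|<|b+a|$ on
$\overline\D{}^d$.
\end{itemize}
In both cases $|\lambda_w(P)|\leq|P(x)|$, with the Euclidean norm on the
right. We say that $P$ {\em fits} $w$ if $\lambda_w(P)=0$. A real $P$ which
fits $w$ also fits $\bar w$. If $P$ fits both $w$ and $\bar w$, so does its
real part.

\begin{La}\label{La:Reduction}
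Almost surely the following holds whenever $m\leq kn^d$. If an admissible
$P\in\cP_n^k$ fits $w_1,\ldots,w_\ell$, then $D_m^{\rm all}\leq n$ in the
case $k=1$, and $D_m^{\rm rand}\leq n$ in the case $k=2$.
\end{La}

\begin{proof}
A nonzero polynomial in $(w_1,w_1',\ldots,w_\ell,w_\ell')$ is nonzero at
almost every point of the form $(w_1,\bar w_1,\ldots,w_\ell,\bar w_\ell)$.
So a linear independence of functionals which holds for one configuration
of $m$ points holds almost surely for our data. We use this to find real
$a_1,b_1\in\cP_n$ with
\[
b_1(x_j)=y_ja_1(x_j),\qquad a_1(x_j)\neq0,\qquad j=1,\ldots,\ell.
\]

For $k=1$, the evaluations at the $m\leq N$ nodes are independent. For any
image points, take $a_1=1$, and let $b_1$ be the real part of an
interpolating polynomial.

For $k=2$, fix $j$. The $m$ functionals of the data, together with
$(a,b)\mapsto a(x_j)$, are independent. Indeed, let $\zeta_1,\ldots,\zeta_N$
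be unisolvent for $\cP_n$. Put $w_j=(\zeta_1,0)$, and take the other
$m-1\leq2N-2$ points distinct among $(\zeta_i,0),(\zeta_i,1)$, $i\geq2$.
Thus $a(x_j)$ does not vanish identically on the space of pairs fitting all
$m$ points. This space is spanned by its real elements, so a generic real
element will serve as $(a_1,b_1)$.

Now let $(a,b)=(P,P)$ if $k=1$, and $(a,b)=P$ if $k=2$. For all
sufficiently small $\eps>0$ the function
\[
f=\frac{b+\eps b_1}{a+\eps a_1}
\]
satisfies Eq.~\eqref{eq:interp}. The inequality $|b-a|<|b+a|$ on
$\overline\D{}^d$ survives the perturbation, and it says that $a\ne0$ and
$\re(b/a)>0$. So $f$ is positive real.
\end{proof}

Conversely, if $f=b/a$ is positive real and in lowest terms, then $a$ has no
zeros in $\D^d$, and therefore
\begin{equation}\label{eq:Converse}
|b-a|\leq|b+a|\quad\text{and}\quad b+a\neq0\qquad\text{in }\D^d.
\end{equation}
When all $y_j=-1$, the polynomial $a+b$ vanishes at the nodes. Hence
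\begin{equation}\label{eq:SD}
S_m\leq D_m^{\rm all}.
\end{equation}

We shall twice need the following fact from linear algebra.

\begin{La}\label{La:Prune}
Let $A$ be an invertible $q\times q$ matrix with entries of modulus at most
$B$, where $B\geq1$, and let $0<\delta<1$. One can delete at most
\[
\frac{q\log(B\sqrt q)-\log|\det A|}{\log(1/\delta)}
\]
columns so that the following holds. For each remaining column there is a
row vector of norm at most $1/\delta$ whose product with that column is
$1$, and with the other remaining columns is $0$.
\end{La}

\begin{proof}
As long as some column is at distance less than $\delta$ from the span of
the others, delete it. Each deletion multiplies the volume spanned by the
columns by more than $1/\delta$. This volume starts at $|\det A|$ and never
exceeds $(B\sqrt q)^q$. At the end all the distances are at least $\delta$,
which gives the row vectors.
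\end{proof}

\subsection{Step 2: A smooth weight and a dominating polynomial}

Let $X=(\C\cup\{\infty\})^d$, with the K\"ahler form $\omega=\ddb h$. The
elements of $\cP_n$ are the holomorphic sections of the $n$-th power of the
line bundle $\mathcal O(1,\ldots,1)$ over $X$. A function $\varphi$ is in
$\cL$ exactly when $\varphi-h$ extends to an $\omega$-plurisubharmonic
function on $X$. Call $\varphi\in\cL$ a {\em smooth weight} if this
extension is smooth and $\varphi(\bar z)=\varphi(z)$. Then
$\int M(\varphi)=1$ by Stokes' theorem. Call it a {\em positive weight} if
in addition $\ddb\varphi$ dominates a positive multiple of $\omega$.

For every $r_1>1$ there is a positive weight $v$ with
\begin{equation}\label{eq:v}
v<0\ \text{ on }\overline\D{}^d,\qquad
v\geq\tfrac12\log r_1\ \text{ outside }r_1\D^d.
\end{equation}
Indeed, with $j$ large and $\alpha>0$ small, take
\[
v=\frac{1-\alpha}{2j}\sum_i\log(1+|z_i|^{2j})+\alpha h-\tfrac12\log r_1 .
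\]

The function $\det^{1/d}$ is increasing and concave on positive
semi-definite matrices, and the singular part of a complex Hessian is
positive. So for an average of plurisubharmonic functions $\varphi_g$ with
respect to a probability measure $\kappa$,
\begin{equation}\label{eq:Concave}
M\Big(\int\varphi_g\,d\kappa(g)\Big)^{1/d}\geq\int
M(\varphi_g)^{1/d}\,d\kappa(g)\qquad\text{a.e.}
\end{equation}

\begin{La}\label{La:Smooth}
One has $0<T\leq1$. For $0<t<T$ and $\eps>0$ there is a smooth weight
$\varphi$, pluriharmonic near $\overline\D{}^d$, with
$\int(t\rho-M(\varphi))_+<\eps$.
\end{La}

\begin{proof}
Take $r_1<R$ in Eq.~\eqref{eq:v}. The function $\max(v,0)$ vanishes on
$\D^d$ and equals $v$ near $K$. By Eq.~\eqref{eq:rho}, $T>0$.

Let $\varphi_0$ be as in Eq.~\eqref{eq:T} for the given $t$. For $r>1$, the
function $\varphi_1(z)=\varphi_0(z/r)$ is pluriharmonic in $r\D^d$, and
$M(\varphi_1)\geq t\rho_r$ with $\rho_r(z)=r^{-2d}\rho(z/r)$. Choose $r$ so
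that $\rho_r$ is close to $\rho$ in $L^1$.

The group $SU(2)^d$ acts transitively on $X$ and preserves $\omega$.
Average the functions $h+(\varphi_1-h)\circ g$ against a smooth probability
density $\kappa$ supported near the identity. The average $\varphi_2\in\cL$
is pluriharmonic near $\overline\D{}^d$, and $\varphi_2-h$ is smooth on $X$.
By Eq.~\eqref{eq:Concave},
\[
\left(\frac{M(\varphi_2)}{M(h)}\right)^{1/d}\geq
\int\left(\frac{t\rho_r}{M(h)}\right)^{1/d}\circ g\ d\kappa(g).
\]
As the support of $\kappa$ shrinks, the right side tends to
$(t\rho_r/M(h))^{1/d}$ in $L^d(X)$. Thus $M(\varphi_2)^{1/d}$ dominates a
nonnegative function as close as we wish to $(t\rho)^{1/d}$ in $L^d(\C^d)$.
By Eq.~\eqref{eq:Concave} and the symmetry of $\rho$, the same is true for
$\varphi(z)=\frac12(\varphi_2(z)+\varphi_2(\bar z))$. This is the required
weight. Since $\int M(\varphi)=1$, we get $t\leq1+\eps$, and so $T\leq1$.
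\end{proof}

\begin{La}\label{La:Delta}
For $0<t<T$ and $\eps>0$ there are a positive weight $\psi$ with
\begin{equation}\label{eq:psi}
\int(t\rho-M(\psi))_+<\eps,
\end{equation}
a number $c>0$, and real polynomials $\Delta_n\in\cP_n$, such that for all
large $n$
\begin{equation}\label{eq:Delta}
|\Delta_n|\geq e^{n(\psi+c)}\ \text{ on }\overline\D{}^d,\qquad
|\Delta_n|\leq e^{n\psi}\ \text{ on }K.
\end{equation}
\end{La}

\begin{proof}
Let $\varphi$ be as in Lemma \ref{La:Smooth}. Choose $1<r_1<r_2<R$ so that
$\varphi=\re g$ in $r_2\D^d$, with $g$ holomorphic and
$g(\bar z)=\overline{g(z)}$. With $v$ from Eq.~\eqref{eq:v}, put
$\psi=(1-\delta)\varphi+\delta v$. Since
$M(\psi)\geq(1-\delta)^dM(\varphi)$, Eq.~\eqref{eq:psi} holds for small
$\delta>0$. Choose $c>0$ with $\delta v\leq-2c$ on $\overline\D{}^d$ and
$\delta v\geq2c$ outside $r_1\D^d$.

The function $F=e^{n(1-\delta)g}$ satisfies $|F|e^{-n\psi}=e^{-n\delta v}$.
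Let $\chi$ be a smooth cutoff, equal to $1$ near $r_1\overline\D{}^d$ and
compactly supported in $r_2\D^d$. For large $n$, H\"ormander's $L^2$
estimate for powers of a positive line bundle \cite[Chapter VIII]{De} gives
a section $u$ over $X$ with $\bar\partial u=F\bar\partial\chi$ and
\[
\int|u|^2e^{-2n\psi}M(h)\leq Ce^{-4cn}.
\]
The section $u$ is holomorphic in a fixed neighborhood of the closure of
$\D^d\cup K$ in $X$. The sub-mean value inequality on balls of radius $1/n$
gives $|u|e^{-n\psi}\leq Cn^de^{-2cn}\leq1$ on $\overline\D{}^d\cup K$.

Let $\Delta_n$ be the real part of $\chi F-u\in\cP_n$. By the symmetry of
$F$ and $\psi$, we have $|\Delta_n-F|\leq e^{n\psi}$ on $\overline\D{}^d$,
and $|\Delta_n|\leq e^{n\psi}$ on $K$. Since $|F|\geq e^{n(\psi+2c)}$ on
$\overline\D{}^d$, Eq.~\eqref{eq:Delta} follows.
\end{proof}

\subsection{Step 3: Fitting almost all of the data}

\begin{Pn}\label{Pn:Most}
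Let $0<t<T$ and $n=\lceil(m/kt)^{1/d}\rceil$. Let $W_\ell$ be the largest
number of the points $w_1,\ldots,w_\ell$ that one admissible $P\in\cP_n^k$
can fit. Then $W_\ell/\ell\to1$ almost surely.
\end{Pn}

\begin{proof}
Changing one data point changes $W_\ell$ by at most one. By the bounded
differences inequality \cite{Mc},
${\rm Prob}(|W_\ell-\E W_\ell|\geq\eps\ell)\leq2e^{-2\eps^2\ell}$. So it is
enough to show that $\E W_\ell/\ell\to1$.

Fix $\eps>0$, and take $\psi$, $c$, $\Delta_n$ from Lemma \ref{La:Delta}.
Below, the constants in $O(\eps)$ depend only on $t$. We shall realize most
of the sample as a random perturbation of Fekete points, and show that the
perturbation nearly preserves their Vandermonde determinant. For $k=1$, all
references to $y$ are to be ignored.
\vskip 0.2cm

\noindent
{\bf 3a}\quad Fekete points.

We use two known facts on Fekete points for a positive weight, see
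\cite{BBW} and \cite[Theorem 1 and Section 3.2]{LO}. For each $n$ these
are $N$ points of $X$, whose normalized counting measures converge weakly to
the measure with density $M(\psi)$. For each Fekete point $\zeta\in\C^d$
there is $p_\zeta\in\cP_n$ which vanishes at the other Fekete points and
satisfies
\[
p_\zeta(\zeta)=e^{n\psi(\zeta)},\qquad|p_\zeta|\leq e^{n\psi}\ \text{ on }\C^d.
\]

\noindent
{\bf 3b}\quad Matching.

Let $\hat w_j=(\hat x_j,\hat y_j)$, $j\leq\ell$, be an auxiliary sample with
the law of the data. Let ${\bf e}=(1,\ldots,1)$, and let
$\theta,\kappa\in(0,1)$ be small numbers, independent of $\ell$. To each $j$
attach the two {\em targets}
\[
\hat x_j+\theta(\ii-1){\bf e},\qquad
\overline{\hat x_j}+\theta(\ii+1){\bf e}.
\]
Their mean density $\rho_\theta$ is the average of two translates of
$\rho$. So $\|\rho_\theta-\rho\|_1<\eps$ for small $\theta$. Take finitely
many disjoint cubes of diameter $\kappa\theta$ which carry all but $\eps$
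of the mass of $\rho_\theta$. In each cube, assign as many targets as
possible to Fekete points of that cube, using each Fekete point at most $k$
times.

Since $m/N\to kt$, a cube $Q$ contains $(kt\rho_\theta(Q)+o(1))N$ targets,
and has room for $(k\int_QM(\psi)+o(1))N$ of them. By Eq.~\eqref{eq:psi},
the expected number of unassigned targets is $O(\eps)m$ for large $\ell$.

Choose $B$ with ${\rm Prob}(|\hat y_j|>B)<\eps$. Let $J$ be the set of those
$j$ for which $|\hat y_j|\leq B$ and both targets are assigned, say to
$\zeta_j$ and $\zeta_j'$. Then $\E|J|\geq(1-O(\eps))\ell$.
\vskip 0.2cm

\noindent
{\bf 3c}\quad Perturbation into conjugate pairs.

For $j\in J$ write $\zeta_j=\alpha_j+\ii\beta_j$ and
$\zeta_j'=\alpha_j-\ii\beta_j$, with $\alpha_j,\beta_j\in\C^d$. By the choice
of the targets,
\begin{equation}\label{eq:ab}
|\alpha_j-(\re\hat x_j+\ii\theta{\bf e})|\leq\kappa\theta,\qquad
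|\beta_j-(\im\hat x_j+\ii\theta{\bf e})|\leq\kappa\theta.
\end{equation}
In particular, all coordinates of $\alpha_j$ and $\beta_j$ lie in the upper
half plane. Let $\Gamma_j,\Gamma_j'\in\R^d$ have standard Cauchy
coordinates, and let $U_j$ be uniform in the unit square of $\C$, all
independent. With coordinatewise products, put
\[
\tilde x_j=(\re\alpha_j+\Gamma_j\,\im\alpha_j)
+\ii(\re\beta_j+\Gamma_j'\,\im\beta_j),\qquad
\tilde y_j=\hat y_j+\theta U_j,
\]
and $\tilde w_j=(\tilde x_j,\tilde y_j)$.

Condition on the auxiliary sample. By Eq.~\eqref{eq:ab}, if $\kappa$ is
small in terms of $\eps$ and $d$, the law of $\tilde w_j$ is within $\eps$
in total variation of the law of
\[
\big(\hat x_j+\theta(\Gamma_j+\ii\Gamma_j'),\ \hat y_j+\theta U_j\big).
\]
Unconditionally, these last points, for $j\leq\ell$, are independent. Their
common law is the law of the data convolved with an approximate identity.
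By absolute continuity, it is within $\eps$ of the law of the data when
$\theta$ is small. Applying maximal coupling twice, independently for each
$j$, we can construct the sample $w_1,\ldots,w_\ell$ so that
\begin{equation}\label{eq:Couple}
{\rm Prob}(j\in J,\ w_j\neq\tilde w_j)\leq2\eps .
\end{equation}

\noindent
{\bf 3d}\quad The determinant.

Condition again on the auxiliary sample. To each of the $2|J|$ targets with
index in $J$ we attach an element of $\cP_n^k$. Let $\zeta$ be the Fekete
point of the target. For $k=1$ take $p_\zeta$. For $k=2$, first label the
targets by $0$ or $1$, so that targets with the same $\zeta$ have different
labels. Take $(a,b)=(p_\zeta,p_\zeta)$ for the label $0$, and
$(a,b)=(-p_\zeta,0)$ for the label $1$. Then $b-ya$ equals $(1-y)p_\zeta$
and $yp_\zeta$, respectively.

Let $A$ be the square matrix with entries $e^{-n\psi(x)}\lambda_w(P)$. Its
rows are indexed by these elements $P$, and its columns by the points
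$w=\tilde w_j$ and $w=\overline{\tilde w_j}$, $j\in J$. The entries have
modulus at most $\sqrt2$. We claim that, for $\theta$ small,
\begin{equation}\label{eq:Det}
\E\log|\det A|\geq-c\,\eps\,nm-Cm .
\end{equation}

Let $\Phi$ be the corresponding determinant with the unnormalized entries
$P(x)$, or $b(x)-ya(x)$. It is a polynomial in $2|J|$ free column points.
When each column point is its Fekete point, with $y$ equal to its label, the
matrix is diagonal, and
\[
\log|\Phi|=n\sum_{j\in J}\big(\psi(\zeta_j)+\psi(\zeta_j')\big).
\]
For a polynomial $Q$ of one variable and $\im\xi>0$, the Poisson inequality
in the upper half plane reads
\[
\log|Q(\xi)|\leq\E\log|Q(\re\xi+\Gamma\,\im\xi)|,
\]
with $\Gamma$ standard Cauchy. Apply it to $\Phi$, successively in each
coordinate of each $\alpha_j$ and $\beta_j$. This is legitimate because
$\log^+|\Phi|$ is integrable. It shows that replacing all the pairs
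$(\zeta_j,\zeta_j')$ by $(\tilde x_j,\overline{\tilde x_j})$ does not
decrease $\E\log|\Phi|$.

Next replace the two labels of index $j$ by
$(\tilde y_j,\overline{\tilde y_j})$, one $j$ at a time. The polynomial
$\Phi$ is affine in each of these two variables. After the substitution it
becomes a polynomial of total degree at most two in $(\re U_j,\im U_j)$.
The modulus of its largest coefficient is at least a positive constant,
depending on $\theta$ and $B$, times the previous value of $|\Phi|$. For
polynomials of bounded degree, the mean of the logarithm of the modulus over
the unit square differs by a bounded amount from the logarithm of the
largest coefficient, as one sees by factoring in each variable in turn. So
each $j$ lowers $\E\log|\Phi|$ by at most $C$.

It remains to restore the normalizing factors. The factors
$(1+|\tilde y_j|^2)^{-1/2}$ cost at most $Cm$. As $\psi-h$ is bounded and
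Lipschitz, $|\psi(z)-\psi(z')|\leq C\log(1+|z-z'|)$, with $C$ depending only
on $\psi$. Both $|\tilde x_j-\zeta_j|$ and
$|\overline{\tilde x_j}-\zeta_j'|$ are at most
$2\theta(2\sqrt d+|\Gamma_j|+|\Gamma_j'|)$. By dominated convergence, the
expected change of $\psi$ in each column is at most $c\eps$ once $\theta$ is
small. Here it matters that $\psi$ and $c$ were fixed before $\theta$. This
proves Eq.~\eqref{eq:Det}.
\vskip 0.2cm

\noindent
{\bf 3e}\quad Correcting $\Delta_n$.

Apply Lemma \ref{La:Prune} to $A$ with $\delta=e^{-cn/2}$. By
Eq.~\eqref{eq:Det}, and since $\log m=o(n)$, the expected number of deleted
columns is at most $(2\eps+o(1))m$. For each remaining column $w$ we obtain
$P_w\in\cP_n^k$ with
\[
|P_w|\leq\sqrt{2m}\,e^{cn/2}e^{n\psi}.
\]
The normalized functional $e^{-n\psi(x)}\lambda_w$ takes the value $1$ on
$P_w$, and those of the other remaining columns take the value $0$.

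Let $J'$ consist of those $j\in J$ for which both columns remain and
$w_j=\tilde w_j$. By Eq.~\eqref{eq:Couple}, $\E|J'|\geq(1-O(\eps))\ell$ for
large $\ell$. Let $P^0=\Delta_n$ if $k=1$, and $P^0=(\Delta_n,\Delta_n)$ if
$k=2$. Put
\[
P=P^0-\sum_we^{-n\psi(x)}\lambda_w(P^0)\,P_w,
\]
where $w$ runs over $w_j,\bar w_j$ with $j\in J'$. Then $P$ fits all these
points. Their nodes lie in $K$, so Eq.~\eqref{eq:Delta} gives
\[
|P-P^0|\leq2m^{3/2}e^{cn/2}e^{n\psi}\leq2m^{3/2}e^{-cn/2}|\Delta_n|
\qquad\text{on }\overline\D{}^d.
\]
The real part of $P$ fits the same points and obeys the same bound. For
large $\ell$ it is therefore admissible, and $W_\ell\geq|J'|$. As $\eps$ was
arbitrary, $\E W_\ell/\ell\to1$.
\end{proof}

\subsection{Step 4: Fitting the remaining data}

The points missed in Step 3 depend on the whole sample. We therefore need a
bound which holds for all subsets of the nodes at once.

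\begin{Pn}\label{Pn:Rest}
There is $C$, depending only on $\rho$, such that almost surely the
following holds for all large $\ell$. For $1\leq r\leq\ell$, any $r$ of the
nodes $x_1,\ldots,x_\ell$ are zeros of a real polynomial which has no zeros
in $\overline\D{}^d$ and has degree at most $Cr^{1/d}\log(e\ell/r)$.
\end{Pn}

\begin{proof}
By \cite[Proposition 2.1]{Ti}, there is $\gamma>0$ such that
$\int e^{-\gamma u}M(h)$ is bounded over all $\omega$-plurisubharmonic $u$
with $\sup u=0$. With Eq.~\eqref{eq:rho} this gives, for $p\in\cP_n$ with
$\sup|p|e^{-nh}=1$,
\begin{equation}\label{eq:Small}
\rho\big(\{|p|e^{-nh}<e^{-n\tau}\}\big)\leq Ce^{-\gamma\tau},\qquad\tau>0.
\end{equation}

Given $r$, put $n=\lceil r^{1/d}\rceil$ and $\tau=C_1\log(e\ell/r)$. For
every index set $I$ with $|I|\leq r/2$, choose $p_I\in\cP_n$ which vanishes
at the nodes $x_j$, $j\in I$, and has $\sup|p_I|e^{-nh}=1$. This is possible
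since $N>r$, and the choice can be made a measurable function of these nodes
alone. Let $Z_I$ be the set in Eq.~\eqref{eq:Small} for $p=p_I$.

Consider the event that there are disjoint $I,J\subset\{1,\ldots,\ell\}$
with $|I|+|J|=r$, $|I|\leq r/2$, and $x_j\in Z_I$ for all $j\in J$. If $C_1$
is large, its probability is at most
\[
\binom\ell r2^r(Ce^{-\gamma\tau})^{r/2}\leq(e\ell/r)^{-3r}\leq\ell^{-3}.
\]
By the Borel--Cantelli lemma, for all large $\ell$ it occurs for no $r$.

Take any $r$ nodes. We can then select $q=\lfloor r/2\rfloor+1$ of them one
after another, each outside the set $Z_I$ of its predecessors. The values of
the corresponding functions $p_Ie^{-nh}$ at the selected nodes form a
triangular matrix. Its entries have modulus at most one, and its determinant
has modulus at least $e^{-n\tau q}$. Lemma \ref{La:Prune} with
$\delta=e^{-2n\tau}/q$ deletes at most $q/2$ columns.

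All nodes lie in $K$. So among the remaining ones there is a set $Y$ of at
least $r/(4d)$ nodes whose $i$-th coordinates, for one and the same $i$,
have modulus at least $R$. For $x\in Y$, Lemma \ref{La:Prune} provides
$P_x\in\cP_n$ which equals $1$ at $x$ and $0$ at the other points of $Y$.
As $h\geq0$, it satisfies $|P_x|\leq q^{3/2}e^{2n\tau}e^{nh}$. Writing
$x^{(i)}$ for the $i$-th coordinate of $x$, put
\[
\eta(z)=1-\sum_{x\in Y}\big(z_i/x^{(i)}\big)^LP_x(z).
\]
This polynomial vanishes on $Y$. On $\overline\D{}^d$ the sum has modulus at
most $R^{-L}r^{5/2}e^{2n\tau}2^{nd/2}$, which is less than one for a
suitable integer $L\leq Cn\tau$. Thus $\eta$ has no zeros in
$\overline\D{}^d$, and its degree is at most $Cr^{1/d}\log(e\ell/r)$.

Repeat this with the nodes not yet covered. Their numbers
$r=r_0>r_1>\cdots$ satisfy $r_j\leq(1-\frac1{4d})^jr$. The product of all
the factors has degree at most
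\[
C\sum_jr_j^{1/d}\log\frac{e\ell}{r_j}
\leq Cr^{1/d}\log\frac{e\ell}r\ \sum_j\Big(\frac{r_j}r\Big)^{1/(2d)}
\leq Cr^{1/d}\log\frac{e\ell}r .
\]
Multiplying by the polynomial with conjugate coefficients makes the product
real.
\end{proof}

\noindent
{\bf The upper bounds in Theorem \ref{Tm:Main}.}\quad
Fix a rational $t\in(0,T)$ and let $n=\lceil(m/kt)^{1/d}\rceil$. By
Proposition \ref{Pn:Most}, an admissible $P\in\cP_n^k$ fits all but
$o(\ell)$ of the data points. By Proposition \ref{Pn:Rest}, the nodes of the
others are zeros of a real polynomial $\eta$ of degree $o(n)$ without zeros
in $\overline\D{}^d$. The product $\eta P$ is admissible and fits all the
data. As $t<1$, Lemma \ref{La:Reduction} applies. Letting $t\uparrow T$ we
obtain, almost surely,
\begin{equation}\label{eq:Upper}
\limsup\frac{D_m^{\rm all}}{(m/T)^{1/d}}\leq1,\qquad
\limsup\frac{D_m^{\rm rand}}{(m/2T)^{1/d}}\leq1 .
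\end{equation}

\subsection{Step 5: The degree cannot be lowered}

Let $\mu$ be the average of the laws of $w_1$ and $\bar w_1$. Say that $w$
is {\em over} a set $E\subset\C^d$ if its node lies in $E$. The set of such
$w$ has $\mu$-measure $\rho(E)$.

The next lemma says that if the data over $E$ outnumber the available
degrees of freedom, then smallness on the data implies smallness on a fixed
fraction of the points over $E$. Its proof is an instance of the sample
compression argument of Littlestone and Warmuth, see \cite{FW}.

\begin{La}\label{La:Compress}
Let $0<\delta<\frac12$ and $\sigma=\delta e^{-1-2/\delta}$. Let $E$ be a
Borel set, disjoint from its complex conjugate, with $\rho(E)>0$. For each
$\ell$ let $V_\ell$ be a complex vector space, and let $\Lambda_w$, for $w$
over $E$, be a measurable family of linear functionals on it. Assume these
do not depend on the sample, and that
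$\dim V_\ell\leq(1-2\delta)m\rho(E)$ for large $\ell$. Then almost surely,
for all large $\ell$ and all $F\in V_\ell$,
\[
\mu\big\{w\text{ over }E:\ |\Lambda_wF|\leq m\max_{w'}|\Lambda_{w'}F|\big\}
>\sigma\rho(E),
\]
where $w'$ runs over those of the points $w_j,\bar w_j$, $j\leq\ell$, which
are over $E$.
\end{La}

\begin{proof}
Call $j$ {\em active} if one of $w_j,\bar w_j$ is over $E$, and denote that
point by $w_j'$. For a set $Z$ of points over $E$, the probability that $j$
is active and $w_j'\in Z$ equals $2\mu(Z)$. In particular, for large $\ell$
there are at least $(1-\delta)m\rho(E)$ active indices. For a set $I$ of
active indices let
\[
Z_I=\Big\{w\text{ over }E:\ \Lambda_w=\sum_{j\in I}c_j\Lambda_{w_j'}
\text{ for some }c_j\text{ with }|c_j|\leq1\Big\}.
\]

From the functionals of the active indices, choose a basis of their span
with maximal volume, and let $I$ be its index set. By Cramer's rule,
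$w_j'\in Z_I$ for every active $j$. At least
$q=\lceil\delta m\rho(E)\rceil$ active indices lie outside $I$. The set in
the statement contains $Z_I$. So it suffices to exclude
$\mu(Z_I)\leq\sigma\rho(E)$.

For a fixed $I$, the set $Z_I$ is independent of the data with indices
outside $I$. Hence the probability that some set $I$ of active indices has
$\mu(Z_I)\leq\sigma\rho(E)$, while $Z_I$ contains $q$ further points $w_j'$,
is at most
\[
\sum_I(2\rho(E))^{|I|}\binom\ell q(2\sigma\rho(E))^q
\leq e^{m\rho(E)}\Big(\frac{e\sigma}\delta\Big)^q\leq e^{-m\rho(E)}.
\]
This is summable in $\ell$.
\end{proof}

\begin{Pn}\label{Pn:Lower}
Let $t>0$ and $n=\lfloor(m/kt)^{1/d}\rfloor$. Almost surely the following
holds. Suppose that, along some subsequence of values of $\ell$, the
$k$-tuples of polynomials $P_\ell$ fit $w_j$ and $\bar w_j$ for all
$j\leq\ell$, and that $n^{-1}\log|P_\ell|$ converges in
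$L^1_{\rm loc}(\C^d)$ to a plurisubharmonic function $\varphi$. Then
$M(\varphi)\geq t\rho$ almost everywhere.
\end{Pn}

\begin{proof}
{\bf 5a}\quad A countable family of local models.

Let $\mathbb B$ be the unit ball of $\C^d$. A {\em model} consists of an
invertible affine map $\Xi$ of $\C^d$ with coefficients in
$\mathbb Q+\ii\mathbb Q$, and of rational numbers $r>0$ and
$0<\delta<\frac12$. For a model put $E=\Xi(\mathbb B)$ and $\nu=r^2n$. Let
$V_\ell$ be the space of $k$-tuples of polynomials of {\em total} degree at
most $(1+\delta)^2\nu$. For $w$ over $E$, with node $x=\Xi(\xi)$, and any
$\C^k$-valued function $F$ on $\mathbb B$, put
\[
\Lambda_wF=e^{-\nu|\xi|^2/2}\,\lambda_w(F\circ\Xi^{-1}).
\]
As $kn^d\sim m/t$, the dimension hypothesis of Lemma \ref{La:Compress} holds
if
\begin{equation}\label{eq:Dim}
\frac{(1+\delta)^{2d}r^{2d}}{d!}<(1-2\delta)\,t\rho(E).
\end{equation}
Almost surely, the conclusion of that lemma holds for every model which
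satisfies Eq.~\eqref{eq:Dim} and has $E$ disjoint from its conjugate. Fix
such a sample, and suppose that $M(\varphi)<t\rho$ on a set of positive
measure.
\vskip 0.2cm

\noindent
{\bf 5b}\quad Choice of a model.

For $\delta_0>0$ there are polynomials $Q_\ell$ with
$n^{-1}\log|Q_\ell|\to\delta_0h$ in $L^1_{\rm loc}$. One may take suitably
scaled products of polynomials of one variable, of degree
$\lfloor\delta_0n\rfloor$, whose zeros become equidistributed on the sphere.
Replacing $P_\ell$ by $Q_\ell P_\ell$ with $\delta_0$ small, we may assume
in addition that $H\varphi$ is positive definite almost everywhere.

Choose $x_0\notin\R^d$ with $0<M(\varphi)(x_0)<t\rho(x_0)$. We can take it
to be a Lebesgue point of $\rho$ and of $H\varphi$, at which the singular
part of the complex Hessian has density zero. Choose a rational
$\delta\in(0,\frac12)$ with
\begin{equation}\label{eq:delta}
(1+\delta)^{2d}M(\varphi)(x_0)<(1-2\delta)\,t\rho(x_0).
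\end{equation}
Put $\varrho=1+\delta$ and
$c_0=\varrho^2\log\varrho-\frac12(\varrho^2-1)>0$. With $\sigma$ from Lemma
\ref{La:Compress}, choose $\eps>0$ such that
\begin{equation}\label{eq:eps}
4\eps<c_0,\qquad4\eps\|\rho\|_\infty<\sigma\rho(x_0).
\end{equation}
By the sub-mean value inequality and Markov's inequality, there is
$\eps'>0$ such that every plurisubharmonic $u$ within $\eps'$ of
$\frac12|\xi|^2$ in $L^1(3\mathbb B)$ satisfies
\begin{equation}\label{eq:Two}
\begin{aligned}
u&\leq\tfrac12|\xi|^2+\eps&&\text{on }2\mathbb B,\\
u&\geq\tfrac12|\xi|^2-\eps&&\text{on }\mathbb B\text{, outside a set of
volume at most }\eps\,\vol(\mathbb B).
\end{aligned}
\end{equation}

Let $S$ be a linear map which pulls the Hermitian form $H\varphi(x_0)$ back
to $\frac12|\xi|^2$, and let $\Xi(\xi)=x_0+rS\xi$, $E=\Xi(\mathbb B)$. Then
$M(\varphi)(x_0)\vol(E)=r^{2d}/d!$, and $\rho(E)/\vol(E)\to\rho(x_0)$ as
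$r\to0$. So for small $r$, Eq.~\eqref{eq:delta} implies Eq.~\eqref{eq:Dim}.
For small $r$ we also have $\rho(E)>\frac12\rho(x_0)\vol(E)$, and $E$ is at
a positive distance from its conjugate. We claim that for small $r$ there is
moreover a holomorphic $G$ on $3\mathbb B$ with
\begin{equation}\label{eq:Blow}
\big\|r^{-2}\varphi\circ\Xi-\re G-\tfrac12|\xi|^2\big\|_{L^1(3\mathbb B)}<\eps'.
\end{equation}

Indeed, by the choice of $x_0$, the complex Hessian of
$u_r=r^{-2}\varphi\circ\Xi-\frac12|\xi|^2$ tends to zero in total variation
on $5\mathbb B$. Subtract from $u_r$ the Newtonian (for $d=1$, logarithmic)
potential of its Laplacian restricted to $5\mathbb B$. This potential tends
to zero in $L^1(5\mathbb B)$. What is left is a harmonic function $u_r'$.
The form $\ddb u_r'$ has harmonic coefficients which tend to zero as
distributions, hence in $C^\infty(5\mathbb B)$. On a ball, $\ddb$ maps the
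real smooth functions onto the closed real smooth $(1,1)$-forms. By the open
mapping theorem, $u_r'$ differs from a pluriharmonic function by a term
tending to zero in $C^\infty(5\mathbb B)$. This proves Eq.~\eqref{eq:Blow}.

Fix a small rational $r$. All these strict inequalities survive a small
change of $\Xi$, so we may assume that $(\Xi,r,\delta)$ is a model.
\vskip 0.2cm

\noindent
{\bf 5c}\quad Truncation.

Put $F=(P_\ell\circ\Xi)e^{-\nu G}$. By Eq.~\eqref{eq:Blow}, the function
$u=\nu^{-1}\log|F|$ satisfies Eq.~\eqref{eq:Two} for large $\ell$ in the
subsequence. By Cauchy's estimate on complex lines through the origin, the
homogeneous part of $F$ of degree $j$ has norm at most
$(|\xi|/\varrho)^je^{\nu(\varrho^2/2+\eps)}$ at $\xi$.

Let $F^\circ\in V_\ell$ be the sum of the parts with $j\leq\varrho^2\nu$.
The function
$\tau\mapsto\varrho^2\log(\tau/\varrho)+\frac12(\varrho^2-\tau^2)$ increases
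on $(0,1]$ and equals $-c_0$ at $1$. Summing a geometric series, we get
\[
e^{-\nu|\xi|^2/2}\,|F(\xi)-F^\circ(\xi)|\leq
\frac\varrho\delta\,e^{-\nu(c_0-\eps)},\qquad\xi\in\mathbb B.
\]
Now $\Lambda_{w'}F=0$ at all data points $w'$ over $E$. Apply Lemma
\ref{La:Compress} to $F^\circ$. On a set of $w$ of $\mu$-measure greater than
$\sigma\rho(E)$, we find that for large $\ell$
\[
|\Lambda_wF|\leq(m+1)\frac\varrho\delta\,e^{-\nu(c_0-\eps)}\leq e^{-2\eps\nu}.
\]

Discard those $w$ whose node comes from the exceptional set in
Eq.~\eqref{eq:Two}. By Eq.~\eqref{eq:eps}, their measure is at most
$\eps\|\rho\|_\infty\vol(E)<\frac12\sigma\rho(E)$. There remains a set of
points over $E$, of $\mu$-measure at least $\frac12\sigma\rho(E)$, on which
\[
P_\ell(x)\neq0\qquad\text{and}\qquad
|\lambda_w(P_\ell)|\leq e^{-\eps\nu}|P_\ell(x)|.
\]
For $k=1$ this is impossible. For $k=2$ and $P_\ell=(a,b)$, it says that $y$
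is within chordal distance $e^{-\eps\nu}$ of the point $b(x)/a(x)$ of the
Riemann sphere. The measure of the set of such $(x,y)$, for the product of
Lebesgue measure on $E$ and spherical measure, tends to zero as
$\ell\to\infty$. By (H2), so does its $\mu$-measure. This contradiction
completes the proof.
\end{proof}

\noindent
{\bf The lower bounds in Theorem \ref{Tm:Main}.}\quad
Fix a rational $t>T$, and let $n=\lfloor(m/kt)^{1/d}\rfloor$. Suppose that
for infinitely many $\ell$ we have $S_m\leq n$ (case $k=1$), or
$D_m^{\rm rand}\leq n$ (case $k=2$). Let $P_\ell\in\cP_n^k$ be the stable
polynomial, or the pair $(a,b)$ of the interpolant in lowest terms. Scale it
so that $\sup|P_\ell|e^{-nh}=1$. The functions $\varphi\in\cL$ with
$\sup(\varphi-h)=0$ form a compact set in $L^1_{\rm loc}$, see
\cite[Section 1.1]{GZ}. So along a subsequence,
$n^{-1}\log|P_\ell|\to\varphi\in\cL$.

For $k=1$, $\log|P_\ell|$ is pluriharmonic in $\D^d$. For $k=2$,
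Eq.~\eqref{eq:Converse} shows that in $\D^d$ it differs by at most
$\log\sqrt2$ from the pluriharmonic function $\log|a+b|$. In both cases
$\varphi$ is pluriharmonic in $\D^d$. Outside an event of probability zero,
Proposition \ref{Pn:Lower} gives $M(\varphi)\geq t\rho$, which contradicts
$t>T$.

Letting $t\downarrow T$ gives the lower bounds for $S_m$ and
$D_m^{\rm rand}$. Together with Lemma \ref{La:Smooth} and
Eqs.~\eqref{eq:SD} and \eqref{eq:Upper}, this proves Theorem \ref{Tm:Main}.
\qed

\section{Examples and Concluding remarks}

\noindent
{\bf A.}\quad {\em Cases where positivity is free.}
In the original coordinates, let $\rho(s)=\rho_1(s_1)\cdots\rho_d(s_d)$,
where each $\rho_i$ satisfies (H1) in one variable. The function
\[
\varphi(s)=\sum_{i=1}^d\int_{\C}\log|s_i-\xi|\,\rho_i(\xi)\,d\vol(\xi)
\]
belongs to $\cL$ and is pluriharmonic in $\C_r^d$. Its complex Hessian is
diagonal, with entries $\frac\pi2\rho_i$. So $M(\varphi)=\rho$ and $T=1$.
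This covers every $\rho$ satisfying (H1) when $d=1$, and proves Corollary
\ref{Cy:One}.
\vskip 0.2cm

\noindent
{\bf B.}\quad {\em Nodes in $\C_l^d$ for which positivity is not free.}
Suppose that $\rho=M(\varphi)$ for a smooth weight $\varphi$, and that $\rho$
satisfies (H1). Then
\begin{equation}\label{eq:Criterion}
T(\rho)=1\quad\Longleftrightarrow\quad\varphi\text{ is pluriharmonic in }\C_r^d.
\end{equation}
The implication from right to left is immediate. If $T=1$, Lemma
\ref{La:Smooth} gives smooth weights $\varphi_j$, pluriharmonic in $\C_r^d$,
with $\int(\rho-M(\varphi_j))_+\to0$. All these densities have mass one, so
$M(\varphi_j)\to M(\varphi)$ in $L^1$. By \cite[Proposition A]{GZ},
convergence of the Monge--Amp\`ere measures in total variation implies that
$\ddb\varphi_j\to\ddb\varphi$ as currents. This proves
Eq.~\eqref{eq:Criterion}.

Now let $d=2$, and
\[
p=s_1-s_2,\qquad q=(s_1+1)(s_2+1)+1,\qquad u=\tfrac12\log(|p|^2+|q|^2).
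\]
As sections over $X$, the polynomials $p$ and $q$ have just two common
zeros, $s_1=s_2=-1\pm\ii$. Elsewhere $u-h$ is smooth, and the complex
Hessian of $u$ has rank at most one. Let $\varphi$ be a regularized maximum
\cite[Chapter I]{De} of $u$ and $h-A$, with $A$ a large constant. This is a
smooth weight, equal to $u$ outside small neighborhoods of the two zeros. So
$\rho=M(\varphi)$ is a smooth probability density which satisfies (H1) and
has compact support in $\C_l^2$. Since $p/q$ is not constant, $u$ is not
pluriharmonic in $\C_r^2$. Hence $T(\rho)<1$.

Adding to $\varphi$ the potentials of smooth densities in further variables,
as in Example A, gives the same conclusion for every $d\geq2$.
\vskip 0.2cm

\noindent
{\bf C.}\quad {\em An explicit constant.}
We use the polydisk coordinates, and put $u=(\log|z_1|,\ldots,\log|z_d|)$.
Fix $u_0\in\R^d$ with no zero coordinate and at least one positive
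coordinate. Let $\rho^{(r)}$ be the density under which $u$ is uniform in
the ball $B_r$ of radius $r$ about $u_0$, and the arguments of the $z_i$ are
uniform, all independently. For small $r$ it satisfies (H1). We claim that
\begin{equation}\label{eq:Toric}
\lim_{r\to0}T(\rho^{(r)})=\vol\{p\in[0,1]^d:\ p\cdot u_0\geq0\}.
\end{equation}

By Eq.~\eqref{eq:Concave}, a competitor in Eq.~\eqref{eq:T} may be averaged
over the arguments. It then has the form $\varphi=F(u)$, where $F$ is convex,
has subgradients in $[0,1]^d$, and is constant on the negative orthant.
Conversely, every such $F$ gives a function in $\cL$ which is pluriharmonic
in $\D^d$. The inequality $M(\varphi)\geq t\rho^{(r)}$ becomes
\[
\det D^2F\geq t/\vol(B_r)\qquad\text{a.e.\ in }B_r .
\]
It implies that the set of subgradients of $F$ at points of $B_r$ has volume
at least $t$. Since $F$ attains its minimum at $0$, a subgradient $p$ at $u$
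satisfies $p\cdot u\geq F(u)-F(0)\geq0$. This gives the upper bound in
Eq.~\eqref{eq:Toric}.

For the lower bound, let $Q=\{p\in[0,1]^d:\ p\cdot u_0\geq\eps\}$ with
$\eps>0$ small. By the theorems of Brenier and McCann
\cite[Theorems 2.12 and 4.8]{Vi}, there is a convex $F_1$ on $\R^d$, with
subgradients in $Q$, such that $\det D^2F_1=\vol(Q)/\vol(B_r)$ a.e.\ in
$B_r$. Normalize it by $F_1(u_0)=0$. Then $F_1\leq-\eps$ on the negative
orthant, and $F_1\geq-r\sqrt d$ on $B_r$. For $r\sqrt d<\eps$, the function
$F=\max(F_1,-\eps)$ shows that $T\geq\vol(Q)$. This proves
Eq.~\eqref{eq:Toric}.

For $d=2$ and $u_0=(a,-b)$ with $0<a\leq b$, the limit is $a/(2b)$. So as
$r\to0$, the factor by which positivity multiplies the degree tends to
$\sqrt{2b/a}$. For any $d\geq2$, taking $u_0=(a,-1,\ldots,-1)$ with $a$
small makes $T$ as small as we wish.
\vskip 0.2cm

\noindent
{\bf D.}\quad {\em General position is not enough.}
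Take $m$ distinct nodes on the diagonal $s_1=\cdots=s_d$ of $\C_l^d$. A
stable polynomial of degree $n$ restricts on the diagonal to a nonzero
polynomial of degree at most $dn$. Thus $D_m^{\rm all}\geq S_m\geq m/d$. By
Hurwitz's theorem, a nonzero limit of stable polynomials of bounded degree
is stable. So the configurations with $S_m<m/d$ form a closed set, and the
bound $D_m^{\rm all}\geq m/d$ persists in a neighborhood of the given nodes.
\vskip 0.3cm

{\bf Concluding remarks}
\vskip 0.2cm

\noindent
1.\quad Without positivity, the proof of Lemma \ref{La:Reduction} almost
surely produces a real rational interpolant $b_1/a_1$ of degree at most $n$
as soon as $m\leq kn^d$. The same independence argument gives the converse
bounds. The image points $(1,0,\ldots,0)$ require a nonzero numerator
vanishing at $m-2$ nodes, and so $N>m-2$. Under (H2), no nonzero pair fits
the data unless $2N>m$. This justifies the comparison made after Theorem
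\ref{Tm:Main}.
\vskip 0.2cm

\noindent
2.\quad The least degree for the constant image points $y_j=-1$ lies between
$S_m$ and $D_m^{\rm all}$. Under (H1) these are therefore asymptotically the
hardest image points, although without positivity they need degree zero.
\vskip 0.2cm

\noindent
3.\quad Since $\det^{1/d}$ is concave, Eq.~\eqref{eq:T} is a convex
optimization problem in $(\varphi,t^{1/d})$. As noted in \cite{AL}, a degree
bound destroys the convexity of the set of interpolants. In the limit
considered here, convexity returns at the level of the functions
$n^{-1}\log|P|$.
\vskip 0.2cm

\noindent
4.\quad Theorem \ref{Tm:Main} gives the leading term only, with no rate of
convergence. It does not cover singular laws, such as those of real nodes,
or densities whose support touches $\overline{\C}{}_r^d$. For $d\geq2$ it
concerns the degree of the function, and makes no claim about the order of a
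state space realization.

\end{document}
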